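# A Short Proof for Corrected Versions of Two Constrained Shortest Path Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** Delay-constrained least-cost routing is NP-hard and is commonly approximated by discretizing the delays. Chen, Song and Sahni proposed two such algorithms, RDA and PDA. They stated that each finds, in time O((m + n log n)L/ε), paths that cost no more than the cheapest feasible paths and meet the delay requirement within a factor of 1 + ε. We show that both statements are false for the pseudocode printed in their conference paper. We correct the algorithms by computing the delay estimates in a separate sweep before the costs, and by breaking cost ties by hop count. For the corrected algorithms we prove the full guarantee and time bound, for all non-negative delays and costs and all 0 < ε ≤ 1. One short argument covers both, because PDA is RDA with every link rounded up.

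## I. INTRODUCTION

A router that carries real-time traffic needs cheap paths whose end-to-end delay stays within a given requirement. Finding the cheapest such path is NP-hard, so much work has gone into approximation. Let n be the number of nodes, m the number of links, and L the number of hops on a longest simple path.

Joksch solved the problem for integer delays by dynamic programming [1]. Hassin [2], and later Lorenz and Raz [3], kept the delay requirement and approximated the cost. Goel et al. relaxed the delay by a factor of 1 + ε instead, with no loss in cost. Their delay scaling algorithm (DSA) serves all destinations in time O((m + n log n)L/ε) [4]. Ashvinkumar, Bernstein and Karczmarz [5] and Ashvinkumar [6] obtained faster algorithms for fixed ε and moderate weight ratios, but these approximate both cost and delay.

DSA rounds every link delay down, so its errors add up along a path. Chen, Song and Sahni [7] countered this with a randomized discretization algorithm (RDA) and a path discretization algorithm (PDA). Their main results, Theorems 1 and 2, assert that both retain the guarantee and time bound of DSA. Each theorem rests on its own three lemmas about the changing tables of the algorithm, and the proofs are omitted.

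This paper replaces that two-part development with one proof, based on two observations.

1. RDA and PDA apply the same rule with different roundings. A proof for arbitrary roundings covers both and needs no probability.
2. If the delay estimates are computed before the costs, the cost computation is an ordinary shortest-path search in a fixed graph. No invariant relating the stored paths to the estimates is needed.

The second step changes the algorithms, and some change is unavoidable. In [7], a state can be scanned before its delay estimate is final, and Section V gives a six-node network on which this makes the returned cost arbitrarily large. **The two theorems therefore cannot be proved as printed.** We prove them for the corrected algorithms, with the same discretization rules, stopping test, guarantee and time bound. Our statements about the printed algorithms concern the conference paper [7]; we have not been able to consult the journal version [8].

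The layer-by-layer search, the doubling of the resolution and the estimate in Lemma 2(b) come from Goel et al. [4]. The existence of some algorithm with this time bound is their result, and we do not claim to simplify their analysis of DSA. Lemma 2(a) uses a principle familiar from Boland et al. [9]: a time-expanded network that never overestimates travel times retains every feasible route.

## II. PROBLEM DEFINITION AND EXISTING ALGORITHMS

Each link e of a directed network G(V, E) has a delay d(e) ≥ 0 and a cost c(e) ≥ 0. For a walk P, let d(P), c(P) and l(P) be its delay, cost and number of hops. We are given a source s, a requirement r > 0 and an accuracy 0 < ε ≤ 1, and we assume L ≥ 1. A path from s is *feasible* if d(P) ≤ r.

As in [7], nodes that have no feasible path are deleted first. This takes one shortest-path computation and destroys no feasible path. Let P(s,t) be a cheapest feasible path to t. The *ε-approximation of the delay-constrained least-cost problem (DCLC)* asks, for every t, for a path P from s to t with

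$$d(P)\le(1+\varepsilon)r,\qquad c(P)\le c(P(s,t)).\tag{1}$$

Arithmetic operations, rounding and biased coin flips take unit time. The only outside result we use is that Dijkstra's algorithm, with non-negative weights and arbitrary initial labels, computes shortest distances in time O(m + n log n) when implemented with a Fibonacci heap [10].

RDA and PDA try the resolutions λ = 2λ₀, 4λ₀, …, where λ₀ is a constant positive integer. They stop when the cheapest stored path to every node has delay at most (1 + ε)r. **While λ is fixed, we measure delays in units of r/λ, so that r = λ.**

A *state* is a pair (v, i) with v ∈ V and i ∈ [0..λ], and i is its *layer*. It holds a cost w[v,i] and a delay estimate z[v,i]. (RDA stores δ[v,i] = z[v,i] − i instead.) Both tables start at 0 in (s, 0) and at ∞ elsewhere. The layers are processed in increasing order. Within a layer, each reached state is scanned once, cheapest first.

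A scan of (u, i) takes each link e = (u, v), sets y = z[u,i] + d(e), and selects a layer j. If j ≤ λ and w[u,i] + c(e) < w[v,j], it records the cheaper path and sets z[v,j] := min{z[v,j], y}. The algorithms differ only in the choice of j.

**RDA rule:** Each d(e) is independently rounded to an integer dʳ(e), upward with probability d(e) − ⌊d(e)⌋ and downward otherwise. The layer j is i + dʳ(e), reduced by one if that number exceeds y.

**PDA rule:** The layer j is ⌊y⌋.

## III. UNIFIED DISCRETIZATION

A *rounding* assigns to each link a value ρ(e) ∈ {⌊d(e)⌋, ⌈d(e)⌉}. Consider the rule

$$j=\min\{\,i+\rho(e),\ \lfloor y\rfloor\,\},\qquad y=z[u,i]+d(e).\tag{2}$$

**Lemma 1:** Suppose z starts as above and changes only by assignments z[v,j] := y, with j and y as in (2). Then every use of (2) satisfies

$$i+\lfloor d(e)\rfloor\ \le\ j\ \le\ i+\lceil d(e)\rceil.\tag{3}$$

Moreover, (2) is the RDA rule when ρ = dʳ, and the PDA rule when ρ = ⌈d⌉.

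*Proof:* Since j ≤ y, no estimate is ever below its layer. Hence ⌊y⌋ ≥ i + ⌊d(e)⌋, which gives (3).

If i + ρ(e) ≤ y, then j = i + ρ(e). Otherwise j < i + ρ(e), and (3) forces j = i + ρ(e) − 1. This is the RDA rule.

If ρ = ⌈d⌉ and ⌊z[u,i]⌋ = i, then ⌊y⌋ ≤ i + ρ(e), so j = ⌊y⌋. The value written again has its layer as its integer part. By induction, this is the PDA rule. ∎

## IV. TWO-SWEEP DISCRETIZATION

The corrected algorithm runs one sweep with delays as weights and then one with costs as weights. The table x is passed by reference, so the first sweep builds z and the second only reads it. Costs are compared with ties broken by hop count, that is, as lexicographic pairs (c(P), l(P)). This convention is needed only when G has zero-cost cycles.

```
Sweep(x, f)
 1. x[v,i] := ∞ for every state (v,i);  x[s,0] := 0
 2. for i := 0 to λ do
 3.    Q := V
 4.    while some u in Q has x[u,i] < ∞ do
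 5.       remove from Q a node u with least x[u,i]
 6.       for each link e = (u,v) do
 7.          j := min{ i + ρ(e), ⌊z[u,i] + d(e)⌋ }
 8.          if j ≤ λ and x[u,i] + f(e) < x[v,j] then
 9.             x[v,j] := x[u,i] + f(e);  π[v,j] := (u,i)

TwoSweep(G, s)
10. λ := λ₀
11. repeat
12.    λ := 2λ;  rescale the delays;  choose a rounding ρ
13.    Sweep(z, d)
14.    Sweep(w, c)
15.    for each t, let Pᵗ be the stored walk with least w[t,i], i ∈ [0..λ]
16. until d(Pᵗ) ≤ (1+ε)r for every t
```

*Corrected RDA* chooses ρ = dʳ in Line 12, and *corrected PDA* chooses ρ = ⌈d⌉.

Within a layer, Line 13 scans states in non-decreasing order of z, because delays are non-negative. By (3), it never writes to an earlier layer. Thus every state with a finite estimate is scanned, and its estimate is final at that moment. Consequently, after Line 13, whenever (2) sends such a state (u, i) along e to (v, j) with j ≤ λ,

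$$z[v,j]\le z[u,i]+d(e).\tag{4}$$

These transitions form a fixed graph H on the states with finite estimates. Call a walk from s *admissible* if its links can be followed in H, starting at (s, 0). No arc of H leads to a lower layer, and Line 14 runs Dijkstra's algorithm on the layers of H in order. Therefore **Pᵗ is a cheapest admissible walk to t, with the fewest hops among such walks.**

**Lemma 2:** For every λ and every rounding:

(a) Every feasible path is admissible.

(b) Every admissible walk P has d(P) ≤ λ + l(P).

(c) Deleting a cycle from an admissible walk leaves an admissible walk.

*Proof:* (a) We show that every prefix P′ of the path reaches a state (u, i) with z[u,i] ≤ d(P′). This holds for the empty prefix. If e is the next link, then (2) gives j ≤ d(P′) + d(e) ≤ λ. So the transition lies in H, and (4) gives the claim for the longer prefix.

(b) By (3), each link raises the layer by at least d(e) − 1. The last layer is at most λ.

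(c) Layers do not decrease along the cycle. The shortened walk therefore begins the remaining links in a layer no higher than the original walk does. It never overtakes the original: from equal layers the two make the same transition, and otherwise, by (3), one link narrows the gap by at most one. So its layer never exceeds λ. ∎

**Theorem 1:** For non-negative delays and costs, 0 < ε ≤ 1, and every choice of roundings, TwoSweep solves the ε-approximation of DCLC in time O((m + n log n)L/ε). In particular, this holds for corrected PDA, and for corrected RDA under every outcome of its coin flips.

*Proof:* By Lemma 2(a), in every iteration Pᵗ exists and c(Pᵗ) ≤ c(P(s,t)). Together with Line 16, this gives (1) on termination.

Deleting a cycle reduces the hop count without raising the cost, so Pᵗ is simple by Lemma 2(c). Lemma 2(b) then gives

$$d(P^t)\le\lambda+L=(1+L/\lambda)\,r.$$

The loop therefore ends no later than the first iteration with λ ≥ L/ε.

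Each sweep takes time O(m + n log n) per layer. Carrying the true delay of each stored walk along with π lets Lines 15–16 run in time O(nλ). Since λ doubles, its values sum to at most 4 max{λ₀, L/ε} = O(L/ε). Writing out the final paths takes time O(nL). ∎

## V. ANALYSIS

### A. Failure of the Printed Algorithms

**Theorem 2:** For every integer λ₀ ≥ 1, every ε > 0 and every M > 7, there is an acyclic six-node instance with positive delays and costs, and a node t with a feasible path of cost 7, for which PDA as printed in [7] returns a path of cost M. RDA as printed does the same with probability at least 0.06.

*Proof:* Let r = λ = 2λ₀, the first resolution tried, and take the following links.

| link | (s,u) | (s,a) | (a,u) | (u,v) | (u,b) | (b,v) | (v,t) | (s,t) |
|---|---|---|---|---|---|---|---|---|
| delay | 0.9 | 0.1 | 0.1 | 1 | 0.1 | 0.1 | λ − 0.4 | 0.1 |
| cost | 1 | 2 | 1 | 1 | 2 | 1 | 1 | M |

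The path s, a, u, b, v, t has delay λ and cost 7.

Suppose (u,b) and (v,t) are rounded up. By Lemma 1, PDA always behaves this way. In RDA it happens with probability 0.1 × 0.6. However the other links are rounded, the run proceeds as follows.

1. Scanning (s,0) reaches (u,0), (a,0) and (t,0), with costs 1, 2 and M. It sets z[u,0] = 0.9.
2. State (u,0) is scanned next. It reaches (v,1) with cost 2 and estimate 1.9, and (b,1) with cost 3 and estimate 1.
3. State (a,0) leads only to (u,0), which has already been scanned. Node t has no outgoing link.
4. In layer 1, state (v,1) is scanned first. For the link (v,t) we get y = λ + 1.5 and j = λ + 1, so the link is rejected.
5. State (b,1) leads only to (v,1), which has already been scanned.

Every node now has a stored path of delay at most 1.9 < r, so the algorithm stops. The only path stored for t is the direct link, of cost M. ∎

Moving the update of z outside the cost test would not help, since the smaller estimates in steps 3 and 5 arrive after the scans that need them. Line 13 supplies them in time. By (4), the printed update of z would then have no effect during the cost sweep, which is why Line 14 omits it.

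### B. Discretization Error

The correction does not reduce the algorithms to DSA. Consider a chain of k links of delay 0.9 each, with 0.9k ≤ λ. Corrected PDA places the last node in layer ⌊0.9k⌋, whereas DSA places it in layer 0.

For completeness, we also prove the remaining theorem of [7], by the standard variance calculation. Here we return to the original units. The error of a link is Δ(e) = d(e) − (r/λ)dʳ(e), and Δ(P) is the sum of these errors over P.

**Theorem 3:** Let P be a fixed simple path whose links, given their delays, are rounded independently. For any joint distribution of the delays, Δ(P) has mean zero and standard deviation at most r√l(P)/(2λ).

*Proof:* Condition on the delays, and let p be the fractional part of λd(e)/r. Then Δ(e) = (r/λ)(p − B), where B is a Bernoulli variable with mean p. So Δ(e) has mean zero and variance (r/λ)²p(1 − p) ≤ r²/(4λ²). By independence, Δ(P) has conditional mean zero and conditional second moment at most l(P)r²/(4λ²). Averaging over the delays completes the proof. ∎

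## VI. CONCLUSION

Randomized discretization and path delay discretization are two cases of one rule. As printed in [7], both algorithms can lose the cheapest feasible path. Once the delay estimates are computed first, the search runs over a fixed family of walks. That family contains every feasible path, exceeds the delay requirement by at most one unit per hop, and is closed under deleting cycles. These three facts give the stated guarantee and time bound for both corrected algorithms. We have not measured how the extra sweep affects the empirical speedups reported in [7].
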